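# Stalling in Differentiable MPC Tuning with a Learned Model: Stepsize Thresholds and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based tuning of model predictive controllers has recently been combined with recursive least squares, with guarantees of criticality with respect to a conservative Jacobian. We ask whether these guarantees can be strengthened to Clarke criticality. We construct persistently excited linear plants whose exact-model objective is a strongly convex quadratic, but on which tuning converges, with probability close to one, to a point with nonzero derivative. For certainty equivalence with $d\ge4$ unknown parameters, such a plant exists for every nonincreasing Robbins–Monro stepsize sequence, even if uniform noise is added to the gradient. The dimension four is exact. For $d\le3$, and with this added noise, a single Robbins–Monro sequence almost surely excludes convergence to interior noncritical points on all Lipschitz, definable, persistently excited problems with bounded nondegenerate disturbances. For $d\ge3$ and stepsizes $k^{-1/2}(\log k)^{-a}$, the transition occurs at $a=1/(d-2)$. If the prediction model is tuned inside the confidence set, the transition occurs at stepsizes of order $\sqrt{\log k/k}$, already for $d=1$.

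## I. Introduction

The closed-loop performance of a model predictive controller (MPC) depends on design parameters that are difficult to choose by hand. Differentiating the solution map of the MPC makes it possible to tune them by gradient descent [2], [3]. This map has kinks where the active set changes, so the analysis uses conservative Jacobians [4].

Zuliani, Balta, and Lygeros [1] extend the approach to plants with an unknown parameter $\theta$, which is identified by least squares during tuning. Their MPC uses either the current estimate (certainty equivalence) or a model that is itself tuned inside a confidence ellipsoid. Under persistent excitation and Robbins–Monro stepsizes, [1, Theorem 2 and Corollary 1] assert convergence to a critical point. In the proof, criticality refers to the conservative Jacobian produced by backpropagation.

This notion includes *artificial* critical points, which are not Clarke critical. For a fixed objective they are largely harmless. Ermoliev and Norkin [5] proposed random perturbations to remove them, and generic initializations and stepsizes avoid them under mild conditions [6]–[8]. It is therefore natural to expect that the results of [1] can be upgraded to Clarke criticality.

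With a learned model, however, the objective changes in every iteration. Simultaneous learning and optimization is known to succeed for convex problems [9], [10]. Without convexity, limits of gradients of a definable Lipschitz family form a conservative field that can exceed the Clarke subdifferential [11], and sampling can destroy a benign nonsmooth landscape [12]. Conversely, smoothing removes shallow local minima [13], and gradient noise acts as smoothing at the scale of the stepsize [14]. We use this last idea below. To our knowledge, no earlier work determines whether a vanishing identification error can hold the iterates at an artificial critical point forever.

We say that a run *stalls* if it converges to an interior point that is not Clarke critical for the exact-model objective. Let $d=\dim\theta$. Our contributions are as follows.

i) For certainty equivalence, $d\ge3$, and any nonincreasing, nonsummable stepsizes with
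$$\Lambda_d(\alpha):=\sum_{k\ge1}\frac1k\big(\sqrt k\,\alpha_k\big)^{d-2}<\infty,\tag{1}$$
we construct a problem that satisfies the assumptions of [1] and stalls with probability close to one, with or without a uniform gradient perturbation. Observe that $\Lambda_4(\alpha)=\sum_{k\ge1}\alpha_k^2$.

ii) With the perturbation, vanishing stepsizes of order at least $k^{-1/2}(\log k)^{-a}$, where $a(d-2)<1$, almost surely do not stall on any problem satisfying Assumptions 1–3 below. Hence a nonincreasing Robbins–Monro sequence that rules out stalls exists if and only if $d\le3$.

iii) With a tuned model, stalls occur for $d=1$ whenever the nonsummable stepsizes are $O(\sqrt{\log k/k})$. With the perturbation and Assumptions 1–3, vanishing stepsizes of larger order exclude them.

The mechanism is simple. When the MPC rides a constraint, a model error $e$ creates a barrier of width $\|e\|_\infty$ and fixed slope in the objective. The iterate passes only if the width falls to the order of the stepsize. The error is a rescaled random walk, so this is governed by the rate of escape found by Dvoretzky and Erdős [15], and (1) is their series.

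Section II collects the tools and Section III states the problem. Section IV presents the construction, Section V the main results, and Section VI three variants. The Appendix proves the positive result.

*Notation.* We write $t_+=\max(t,0)$, $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\Pi$ for the Euclidean projection. A positive sequence is *Robbins–Monro* if $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Stepsizes are deterministic.

## II. Preliminaries

The Clarke subdifferential $\partial h(p)$ of a locally Lipschitz function is the convex hull of all limits of $\nabla h(p_i)$ with $p_i\to p$. The point $p$ is Clarke critical if $0\in\partial h(p)$. We need three facts from [4]. Clarke Jacobians of locally Lipschitz definable maps are conservative. Conservative Jacobians obey the sum and chain rules. Finally, they equal the ordinary Jacobian almost everywhere.

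We also use the following probabilistic facts.

- **(P1)** *Azuma–Hoeffding* [16]. Martingale differences $\eta^i\in\mathbb R^n$ with $\|\eta^i\|\le B_i$ satisfy $\mathbb P[\max_m\|\sum_{i\le m}\eta^i\|\ge t]\le2n\exp(-t^2/(2n\sum_iB_i^2))$.
- **(P2)** *Lévy's Borel–Cantelli lemma* [16]. If $\mathcal E_j\in\mathcal H_{j+1}$ for a filtration $(\mathcal H_j)$ and $\sum_j\mathbb P[\mathcal E_j\mid\mathcal H_j]=\infty$ almost surely, then almost surely infinitely many $\mathcal E_j$ occur.
- **(P3)** *Local limit bound* [17, Theorem 19.1]. A sum of $k$ i.i.d. bounded vectors in $\mathbb R^d$ with a bounded density has density at most $Ck^{-d/2}$.
- **(P4)** *Self-normalized bound* [18, Theorem 1]. Let $\eta^j$ be independent $R$-sub-Gaussian scalars, $X\in\mathbb R$, and $V_k=1+kX^2$. With probability at least $1-\delta$, $|\sum_{j<k}X\eta^j|^2\le R^2V_k\log(V_k/\delta^2)$ for all $k$.

## III. Problem Formulation

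As in [1], one iteration runs the closed loop
$$x_{t+1}=\phi(x_t,u_t)^\top\theta+\varphi(x_t,u_t)+w_t,\qquad y_t=\mathrm{MPC}(x_t,y_{t-1},p,\vartheta),\qquad u_t=\pi(x_t,y_t,p)$$
for $t=0,\dots,T-1$. Here $p\in\mathcal P\subset\mathbb R^{n_p}$ is the design parameter and $\vartheta\in\mathbb R^d$ is the model used by the MPC. Let $v=(w,x_0,y_{-1})$, let $\mathcal X$ be the polyhedral state constraint set, and define
$$\bar{\mathcal C}(p,\vartheta,v)=\mathcal C(x,u,p)+c_3\sum_{t=0}^T\operatorname{dist}(x_t,\mathcal X),\qquad F(p,\vartheta)=\mathbb E_v[\bar{\mathcal C}(p,\vartheta,v)].$$
The *exact-model objective* is $F_\star(p)=F(p,\theta)$. We write $\psi_t^k=\phi(x_t^k,u_t^k)$ for the regressors of iteration $k$.

**Assumption 1.** The maps $\phi,\varphi,\mathrm{MPC},\pi,\mathcal C$ are locally Lipschitz and definable, jointly in their arguments. The set $\mathcal P$ is compact and convex.

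**Assumption 2.** The samples $v^k$ are i.i.d. and bounded. The $w_t^k$ are i.i.d., have mean zero and covariance $W$, and are independent of the initial conditions.

**Assumption 3.** For some $\gamma>0$ and all $k$, $\sum_t\psi_t^k\psi_t^{k\top}\succeq\gamma I$ and $\sum_t\psi_t^kW\psi_t^{k\top}\succeq\gamma I$.

The first inequality is the excitation condition of [1]. If $W\succ0$, it implies the second after decreasing $\gamma$.

The estimate $\theta^k$ minimizes $\lambda\|\cdot-\theta^0\|^2$ plus the squared one-step prediction errors of iterations $0,\dots,k-1$. With $A^k=\lambda I+\sum_{j<k}\sum_t\psi_t^j\psi_t^{j\top}$, it satisfies
$$M^k:=A^k(\theta^k-\theta)=\lambda(\theta^0-\theta)+\sum_{j<k}\sum_t\psi_t^jw_t^j.\tag{2}$$
Given a sub-Gaussian constant $R$ of the disturbance, a bound $S\ge\|\theta\|$, and $\delta\in(0,1)$, the confidence set of [1] is
$$\Theta^k=\{\vartheta:\|\vartheta-\theta^k\|_{A^k}\le R\beta_k+\sqrt\lambda S\},\qquad\beta_k^2=\log\frac{\det A^k}{\lambda^d\delta^2}.$$

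Let $J(p,\vartheta,v;\theta')=(J_p,J_\vartheta)$ be the result of backpropagation along the measured trajectory. It uses fixed measurable selections of conservative Jacobians of the maps above, with $\theta'$ replacing $\theta$ in the plant Jacobian. Thus $J$ is a polynomial in $\theta'$ with locally bounded coefficients. By Section II, for every $(\vartheta,v)$,
$$J_p(p,\vartheta,v;\theta)=\nabla_p\bar{\mathcal C}(p,\vartheta,v)\quad\text{for almost every }p.\tag{3}$$

Starting from deterministic $p^0$ and $\vartheta^0=\theta^0$, set $J^k=J(p^k,\vartheta^k,v^k;\theta^{k+1})$ and
$$p^{k+1}=\Pi_{\mathcal P}[p^k-\alpha_k(J_p^k+\xi^k)].\tag{4}$$
The model follows one of two rules:
$$\vartheta^{k+1}=\theta^{k+1},\tag{CE}$$
$$\vartheta^{k+1}=\Pi_{\mathcal M\cap\Theta^{k+1}}[\vartheta^k-\alpha_k(J_\vartheta^k+\zeta^k)].\tag{TM}$$
Here $\mathcal M\ni\theta$ is compact and convex. If the intersection is empty, we set $\vartheta^{k+1}=\Pi_{\mathcal M}\theta^{k+1}$. The coordinates of the perturbations $\xi^k,\zeta^k$ are i.i.d., uniform on $[-\sigma,\sigma]$, and independent of $(v^k)$.

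For $\sigma=0$, certainty equivalence (CE) is Algorithm 3 of [1], and the tuned-model scheme (TM) is its Algorithm 2 with design set $\mathcal P\times\mathcal M$. Taking $\sigma>0$ adds the usual safeguard against artificial critical points.

**Definition 1.** A run *stalls* if $p^k\to\bar p\in\operatorname{int}\mathcal P$ with $0\notin\partial F_\star(\bar p)$. For a given scheme, $d$, and $\sigma$, a stepsize sequence is *reliable* if stalling has probability zero for every problem satisfying Assumptions 1–3 and every initialization.

## IV. Proposed Construction

### A. Plant and controller

Fix $\sigma\ge0$ and $\nu>0$. Let $\kappa=1+\sigma$ and $E=\operatorname{col}(I_d,-I_d,0)\in\mathbb R^{(2d+1)\times d}$. The state is $x=(q,z)\in\mathbb R^{2d+1}\times\mathbb R^d$, and
$$q^+=u+E\theta,\qquad z^+=\theta+\nu\omega,\tag{5}$$
where $\omega$ is uniform on $[-1,1]^d$. One may read $\theta$ as an unknown load and $z$ as a noisy load sensor. We take $T=1$, $x_0=(-\mathbf 1,0)$, $\mathcal P=[-1,2]$, and $\mathcal X=\{q_i\le0,\ i\le2d\}$, with no input constraints.

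The MPC has horizon one and predicts with $\vartheta$. It softens the state constraints with the slack penalty $3\,\mathbf 1^\top\epsilon+\epsilon^\top\epsilon$ and has the costs
$$\ell_0=\|x\|^2+\tfrac14\|u\|^2,\qquad\ell_1=\tfrac14\|q+Ez-2p\mathbf 1\|^2+\|z\|^2.$$
Its optimal input is applied to the plant. The upper-level cost is evaluated at the final state:
$$\mathcal C=\tfrac\kappa2(q_{2d+1}-1)^2+2\kappa(q_1-q_{d+1}),\qquad c_3=3\kappa.$$
The linear term matters only for (TM). In all examples, backpropagation uses Clarke Jacobians.

The MPC is a strongly convex quadratic program with linearly independent constraint gradients, and its solution is piecewise affine. The regressor $\psi=[E^\top\ I]$ satisfies $\psi\psi^\top=3I$ and $\psi W\psi^\top=\nu^2I/3$. Hence Assumptions 1–3 hold, as do the assumptions that [1] places on the problem.

**Lemma 1.** Let $e=\vartheta-\theta$ and $r=\|e\|_\infty$. For $p\in\mathcal P$,
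$$F(p,\vartheta)=\tfrac\kappa2(p-1)^2-4\kappa e_1+3\kappa\Big(\sum_{i=1}^d\big(\min(p,0)+|e_i|\big)_+^2\Big)^{1/2}.$$
In particular, $F_\star(p)=\frac\kappa2(p-1)^2$ for every $\theta$. For $p\in[-1,0)$ we have $J_p=\kappa(p-1)+3\kappa s$, where
$$0\le s\le2d,\qquad s=0\ \text{ if }p<-r,\qquad s\ge1\ \text{ if }p>-r.\tag{6}$$
If in addition $d=1$, then $J_\vartheta\le-\kappa$.

*Proof.* The predicted state is $(\hat q,\vartheta)$ with $\hat q=u+E\vartheta$. By the parallelogram law,
$$\tfrac14\|\hat q-E\vartheta\|^2+\tfrac14\|\hat q+E\vartheta-2p\mathbf 1\|^2=\tfrac12\|\hat q-p\mathbf 1\|^2+\tfrac12\|E\vartheta-p\mathbf 1\|^2.$$
The MPC therefore separates by coordinates. Since $p<3$, the slacks vanish, $\hat q_i=\min(p,0)$ for $i\le2d$, and $\hat q_{2d+1}=p$. The realized state is $q=\hat q-Ee$. At most one of $q_i,q_{d+i}$ is positive, which gives the formula for $F$.

For $p<0$ the MPC is locally affine, with $\partial q/\partial p=\mathbf 1$ and $\partial q/\partial\vartheta=-E$. A subgradient of $\operatorname{dist}(\cdot,\mathcal X)$ is nonnegative, is supported on the first $2d$ coordinates, and has norm at most one. It vanishes in the interior of $\mathcal X$, that is, for $p<-r$. It has norm one outside $\mathcal X$, that is, for $p>-r$. The sum $s$ of its entries thus satisfies (6). For $d=1$ the same description gives $J_\vartheta\le-4\kappa+3\kappa$. ∎

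Suppose the exact model is used, $\sigma>0$, and $p^0\neq0$. Then almost surely $p^k\ne0$ and $J_p^k=F_\star'(p^k)$ for all $k$. In that case (4) is projected stochastic gradient descent on a quadratic, and Robbins–Monro stepsizes give $p^k\to1$.

### B. The barrier

Write $r_k=\|\vartheta^k-\theta\|_\infty$. The next lemma holds pathwise for both schemes.

**Lemma 2.** (a) If $p^k<0$ and $r_k>3\kappa\alpha_k$, then $p^{k+1}<0$.

(b) If $p^k<0$ for all $k$, $r_k\to0$, $\alpha_k\to0$, and $\sum\alpha_k=\infty$, then $p^k\to0$.

*Proof.* Let $p^k<0$ and $g=J_p^k+\xi^k$. By (6), $-3\kappa\le g\le6d\kappa$. Moreover, $g\le-1$ if $p^k<-r_k$, and $g\ge1$ if $p^k>-r_k$.

(a) If $p^k\le-r_k$, then $p^k-\alpha_kg\le-r_k+3\kappa\alpha_k<0$. Otherwise $p^k-\alpha_kg<p^k<0$. The projection preserves the sign.

(b) Fix $\eta>0$ and consider only $k$ so large that $r_k<\eta$ and $6d\kappa\alpha_k<\eta$. Below $-\eta$ the iterate increases by at least $\alpha_k$ per step, so it reaches $[-\eta,0)$. From then on it stays above $-2\eta$. ∎

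### C. A lower bound on the identification error

The following is a quantitative form of the convergent half of the Dvoretzky–Erdős test [15]. We include the standard occupation-time argument.

**Lemma 3.** Let $d\ge3$, and let $\omega^j\in\mathbb R^d$ be i.i.d., bounded, and centered, with a bounded density. Let $Z^k=Z^0+\nu\sum_{j<k}\omega^j$. For every $Z^0\in\mathbb R^d$ and every nonincreasing positive sequence $(b_k)$,
$$\mathbb P\big[\exists k\ge1:\|Z^k\|_\infty\le kb_k\big]\le C\nu^{2-d}\Lambda_d(b),$$
where $C$ depends only on the law of $\omega^0$.

*Proof.* By scaling, assume $\nu=1$. Fix $n\ge1$ and $r>0$, and let $\tau$ be the first $k\ge n$ with $\|Z^k\|_\infty\le r$. We claim that
$$\mathbb P[\tau<2n]\le C(r/\sqrt n)^{d-2}.\tag{7}$$
Let $V=\mathbb E\|\omega^0\|^2$ and $m=\lfloor r^2/(2V)\rfloor$. If $m>n$, then $r^2/n>2V$, and (7) holds for large $C$.

Otherwise, by the strong Markov property and Chebyshev's inequality, $\|Z^{\tau+i}\|_\infty\le2r$ with conditional probability at least $1/2$ for each $0\le i\le m$. Counting these visits and using (P3),
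$$\frac{m+1}2\,\mathbb P[\tau<2n]\le\sum_{k=n}^{3n-1}\mathbb P[\|Z^k\|_\infty\le2r]\le C'n^{1-d/2}r^d.$$
Since $m+1\ge r^2/(2V)$, (7) follows.

Apply (7) with $n=2^j$ and $r=2nb_n$. By monotonicity,
$$(\sqrt n\,b_n)^{d-2}\le2^{d/2}\sum_{n/2<k\le n}\frac1k(\sqrt k\,b_k)^{d-2}.$$
Summing over $j\ge0$ proves the lemma. ∎

## V. Convergence Analysis

We begin with the two lower bounds. In both, the limit is $p=0$, where $F_\star'(0)=-\kappa$ and $F_\star(0)-\min F_\star=\kappa/2$.

**Theorem 1.** Let $d\ge3$ and $\sigma\ge0$. Let $(\alpha_k)$ be nonincreasing with $\sum\alpha_k=\infty$ and $\Lambda_d(\alpha)<\infty$. Run (CE) on the problem of Section IV-A. For every $\theta$, every $p^0\in[-1,0)$, and every $\theta^0$ with $\|\theta^0-\theta\|_\infty>3\kappa\alpha_0$,
$$\mathbb P[p^k\to0]\ge1-C(\kappa/\nu)^{d-2}\Lambda_d(\alpha),$$
where $C$ depends only on $d$ and $\lambda$.

*Proof.* By (2), $M^k=\lambda(\theta^0-\theta)+\nu\sum_{j<k}\omega^j$ and $r_k=\|M^k\|_\infty/(\lambda+3k)$. Thus $r_k\to0$ almost surely. Lemma 3 with $b_k=3\kappa(\lambda+3)\alpha_k$ shows that, with the stated probability, $r_k>3\kappa\alpha_k$ for all $k\ge1$. The same inequality holds for $k=0$ by hypothesis. Lemma 2 completes the proof. ∎

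The bound tends to one as $\nu\to\infty$. It also tends to one on a fixed problem when the stepsizes are scaled down. For $d=4$, the probability of reaching the optimum is at most $C(\kappa/\nu)^2\sum\alpha_k^2$.

For the tuned model, let $\mu_k=\sqrt{\log(k+3)/(k+3)}$. This sequence is decreasing and bounded by one.

**Theorem 2.** Let $d=1$, $\sigma\ge0$, $\sum\alpha_k=\infty$, and $\sup_k\alpha_k/\mu_k<\infty$. Choose $\nu>15\kappa\sup_k\alpha_k/\mu_k$. Run (TM) on the problem of Section IV-A with $\lambda=1$, $\theta^0=0$, $R=\nu$, $S=2\nu$, and $\mathcal M=[-2\nu,2\nu]$. For every $\theta\in[-2\nu,-\nu]$ and $p^0\in[-1,0)$,
$$\mathbb P[p^k\to0]\ge1-\delta.$$

*Proof.* Here $A^k=1+3k$. Apply (P4) with $X=\sqrt3$ to the variables $\nu\omega^j/\sqrt3$, which are $(\nu/\sqrt3)$-sub-Gaussian. With probability at least $1-\delta$,
$$\sqrt{A^k}\,|\theta^k-\theta|\le S+\nu\beta_k/\sqrt3\quad\text{for all }k.$$
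On this event $\theta\in\Theta^k$. For $k\ge1$ we have $\beta_k^2\ge\log(k+3)$ and $A^k\le3(k+3)$. The right endpoint of $\Theta^k$ therefore exceeds $\theta$ by at least
$$(1-3^{-1/2})\,\nu\beta_k/\sqrt{A^k}\ge\nu\mu_k/5.$$
The right endpoint of $\mathcal M$ also exceeds $\theta$ by at least $\nu\mu_k/5$.

We show by induction that $p^k<0$ and $\vartheta^k-\theta\ge\nu\mu_k/5$. This is true for $k=0$. If it holds for $k$, then $r_k>3\kappa\alpha_k$, so $p^{k+1}<0$ by Lemma 2(a). By Lemma 1, $J_\vartheta^k+\zeta^k\le-1$. Hence $\vartheta^{k+1}$ is at least the smaller of $\vartheta^k$ and the right endpoint of $\mathcal M\cap\Theta^{k+1}$. Both are at least $\theta+\nu\mu_{k+1}/5$.

Finally, $r_k\le\operatorname{diam}\Theta^k\to0$, and Lemma 2(b) applies. ∎

These theorems are consistent with [1] when criticality is understood in the conservative sense. At $(0,\theta)$, backpropagation may select $\partial q/\partial p=\mathbf 1$ and the distance subgradient $(1/3,0,\dots,0)$, which gives $J_p=0$. The theorems show that such points cannot be removed from the conclusion.

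We next give the matching positive result, which applies to general nonlinear problems.

**Theorem 3.** Let Assumptions 1–3 hold, $\sigma>0$, and $\alpha_k\to0$. Stalling has probability zero in each of the following cases.

(a) The scheme is (CE), and $\liminf_k\alpha_k\sqrt k\,(\log k)^a>0$ for some $a\ge0$ with $a(d-2)<1$.

(b) The scheme is (TM), and $\alpha_k/\mu_k\to\infty$.

*Proof.* See the Appendix. ∎

Combining the three theorems gives our main conclusion.

**Corollary 1.** Fix $\sigma>0$.

1. For (CE), a reliable nonincreasing Robbins–Monro sequence exists if and only if $d\le3$.
2. For (CE) and $d\ge3$, the sequence $\alpha_k=c(k+2)^{-1/2}(\log(k+2))^{-a}$, $c>0$, is reliable if $0\le a<1/(d-2)$. It is not reliable if $a>1/(d-2)$.
3. For (CE) and $d\ge3$, no sequence $c(k+1)^{-\rho}$ with $\rho\in(1/2,1]$ is reliable.
4. For (TM), no nonincreasing Robbins–Monro sequence is reliable for $d=1$.

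*Proof.* A nonincreasing sequence satisfies $k\alpha_k^2\le\sum_i\alpha_i^2$. If it is Robbins–Monro, Theorem 2 therefore applies, which proves item 4. For $d\ge4$ the same inequality gives $\Lambda_d(\alpha)\le(\sum_i\alpha_i^2)^{(d-2)/2}<\infty$, so Theorem 1 with large $\nu$ shows that the sequence is not reliable.

For $d\le3$, the sequence in item 2 with $a=3/4$ is nonincreasing and Robbins–Monro, and it is reliable by Theorem 3(a). This proves item 1.

In item 2, $\Lambda_d(\alpha)$ is finite exactly when $a(d-2)>1$. In item 3 it is always finite. Theorems 1 and 3(a) give both statements. ∎

## VI. Special Cases and Extensions

This section examines three features of the analysis: the singular disturbance in (5), the boundedness of the perturbation, and the requirement $\sigma>0$ in Theorem 3.

### A. Disturbances in every coordinate

The problem of Section IV-A stalls for every $\theta$, but its constrained coordinates are free of noise. The next problem allows a disturbance with a density and has no state constraints. In exchange, it uses a particular $\theta$.

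Let $x,u\in\mathbb R^{2d+2}$, $E=\operatorname{col}(I_d,-I_d,0,0)$, and
$$x^+=u+E\theta+\nu\omega,\qquad\theta=0,$$
where $\omega$ is any bounded, centered vector with a bounded density. Keep $T=1$ and $\mathcal P=[-1,2]$, and set $x_0=0$. The MPC has horizon one, costs $\ell_0=\|x\|^2+\|u\|^2$ and $\ell_1=\|x-2p\mathbf 1\|^2$, and constraints $u_i\ge0$ for $i\le2d+1$. The upper-level cost is the convex quadratic
$$\mathcal C=\tfrac\kappa2(u_{2d+2}-1)^2+3\kappa\Big(\sum_{i\le2d}u_i-2d\,u_{2d+1}\Big).$$

**Proposition 1.** For this problem $F_\star(p)=\frac\kappa2(p-1)^2$. The bound of Theorem 1 holds under the same conditions on $d$, $\sigma$, $\alpha$, and $p^0$, provided $\|\theta^0\|_\infty>6\kappa\alpha_0$. The constant now also depends on the law of $\omega$.

*Proof.* The MPC gives $u_i=(p-(E\vartheta)_i/2)_+$ for $i\le2d+1$ and $u_{2d+2}=p$. Hence
$$F(p,\vartheta)=\tfrac\kappa2(p-1)^2+3\kappa\sum_{i=1}^d\big(|\vartheta_i|/2-|p|\big)_+.$$
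For $p<0$ we have $J_p=\kappa(p-1)+3\kappa s$, where $s$ sums the selected derivatives $\partial u_i/\partial p\in[0,1]$ over $i\le2d$. Thus (6) holds with $r=\|\vartheta\|_\infty/2$, and Lemma 2 holds with $r_k=\|M^k\|_\infty/(2\lambda+4k)$. The increments $\nu E^\top\omega^j$ of $M^k$ are bounded and centered and have a bounded density. Apply Lemma 3 with $b_k=6\kappa(\lambda+2)\alpha_k$. ∎

Items 1–3 of Corollary 1 therefore remain true if one also requires $W\succ0$.

### B. Gaussian perturbations

Unbounded perturbations do not rescue the power-law stepsizes suggested in [1].

**Proposition 2.** Run (CE) on the problem of Section IV-A with $d\ge3$, $\theta^0\ne\theta$, $p^0\in[-1,0)$, and independent $\xi^k\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. If $\alpha_k=c(k+1)^{-\rho}$ with $\rho\in(1/2,1]$, then $\mathbb P[p^k\to0]\to1$ as $c\to0$.

*Proof.* Fix $\rho'\in(1/2,\rho)$ and let $b_k=\sqrt c\,(k+1)^{-\rho'}$. Take $c$ so small that $p^0\le-b_0$ and $r_0>b_0$. By Lemma 3, the event that $r_k>b_k$ for all $k$ has probability tending to one.

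On this event, suppose that $p^{n+1}$ is the first nonnegative iterate. Let $m\le n$ be the last index with $p^m\le-b_m$. The projection onto $-1$ is inactive in steps $m,\dots,n$. By (6), $J_p^m\ge-2\kappa$, and $J_p^i\ge1$ for $m<i\le n$. Hence
$$-\sum_{i=m}^n\alpha_i(1+\xi^i)\ge b_m-3\kappa\alpha_m.$$
For fixed $m$, multiply the left side by $2/(\sigma^2\alpha_m)$ and exponentiate. Since $\alpha_i\le\alpha_m$, the result is a nonnegative supermartingale in $n$. The maximal inequality bounds the probability that such a pair $(m,n)$ exists by
$$\sum_{m\ge0}\exp\big(-2(b_m/\alpha_m-3\kappa)/\sigma^2\big),$$
which tends to zero with $c$.

Suppose finally that $p^k<0$ for all $k$, and fix $\eta>0$. For large $k$, $p^k<-\eta$ implies $p^{k+1}\ge p^k+\alpha_k-\alpha_k\xi^k$. Since $\sum\alpha_k\xi^k$ converges almost surely and $J_p^k$ is bounded, every late excursion below $-\eta$ ends, and the depths of these excursions tend to zero. Thus $p^k\to0$. ∎

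### C. No perturbation

Theorem 3(a) fails for $\sigma=0$, already with one unknown parameter.

**Proposition 3.** Let $\sigma=0$ and $d=1$. Suppose that $\alpha_k\to0$ and that $\alpha_k\ge k^{-\rho}$ for some $\rho<1$ and all large $k$. There is a problem satisfying Assumptions 1–3 on which (CE) stalls with positive probability for an open set of $p^0$.

*Proof.* Remove the state constraints from Section IV-A, so that $q=(p-e,p+e,p)$. Use the Lipschitz semialgebraic cost
$$\mathcal C=\tfrac12q_3^2-\operatorname{sign}(q_3)\big(|q_3|-|q_2-q_1|/2\big)_+.$$
Then $F_\star(p)=p^2/2-p$, while $J_p=p$ whenever $|p|<|e|$.

Let $P_k=\prod_{j<k}|1-\alpha_j|$, which decays faster than every power of $k$. If $r_k>|p^0|P_k$ for all $k$, induction gives $|p^k|\le|p^0|P_k\to0$. For $k\ge1$ the density of $M^k$ is at most $1/(2\nu)$. So if $|p^0|<|\theta^0-\theta|$, the condition fails with probability at most $\nu^{-1}|p^0|\sum_{k\ge1}(\lambda+3k)P_k$. This is less than one for small $|p^0|$. ∎

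## VII. Conclusion

Consistent identification does not ensure that MPC tuning finds a Clarke critical point, even when the exact-model objective is a strongly convex quadratic. With a uniform gradient perturbation, certainty equivalence admits a reliable nonincreasing Robbins–Monro sequence for up to three unknown parameters, and none for four or more. When the prediction model is tuned, one parameter is enough to defeat all such sequences. In both cases, larger stepsizes that are not square summable exclude stalls.

The examples are worst cases, and we do not claim that stalls are typical. Theorem 3 excludes interior noncritical limits, but it does not assert that the iterates converge. We have not settled the borderline exponent $a=1/(d-2)$, or whether the power laws with $\rho>1/2$ are reliable for (CE) when $d\le2$.

## Appendix: Proof of Theorem 3

The proof has two parts. Lemma 4 shows that a run cannot stall if the model error is much smaller than the stepsize on infinitely many long windows. Lemma 5 produces such windows for (CE). The constants $c,C>0$ may change from line to line.

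We first record uniform bounds. Comparing the least-squares objective at $\theta$ with its nonnegative minimum gives
$$\|\theta^k-\theta\|_{A^k}^2\le\lambda\|\theta^0-\theta\|^2+\sum_{j<k}\sum_t\|w_t^j\|^2.$$
Since $A^k\succeq(\lambda+\gamma k)I$, the estimates stay in a deterministic compact set. So do $\vartheta^k$, the trajectories, and $J^k$. In particular, $|F(p,\vartheta^k)-F_\star(p)|\le L\|\vartheta^k-\theta\|$ on $\mathcal P$ for a constant $L$.

It also follows that $M^k$ is a martingale with bounded increments. By (P1) and the Borel–Cantelli lemma, almost surely
$$\|\theta^k-\theta\|\le\|M^k\|/(\gamma k)=O(\mu_k).\tag{8}$$
Let $I_k=\{k,\dots,k+\lceil k^{3/4}\rceil\}$.

**Lemma 4.** Let $\sigma>0$, $\alpha_k\to0$, and $\alpha_k\ge k^{-0.55}$ for large $k$. With probability zero, the run both stalls and satisfies
$$\liminf_{k\to\infty}\ \max_{i\in I_k}\frac{\|\vartheta^i-\theta\|}{\alpha_{i-1}}=0.\tag{9}$$

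*Proof.* Let $\mathcal G_i$ be generated by $(v^j,\zeta^j)_{j\le i-1}$ and $(\xi^j)_{j\le i-2}$. The model $\vartheta^i$ and the cube
$$Q_i=p^{i-1}-\alpha_{i-1}J_p^{i-1}+\sigma\alpha_{i-1}[-1,1]^{n_p}$$
are $\mathcal G_i$-measurable, and $(\xi^{i-1},v^i)$ is independent of $\mathcal G_i$. Set $g^i=J_p(p^i,\vartheta^i,v^i;\theta)$, which is $\mathcal G_{i+1}$-measurable, and $\bar g^i=\mathbb E[g^i\mid\mathcal G_i]$. By (8) and the polynomial dependence of $J$ on its last argument, $J_p^i-g^i\to0$ almost surely.

If $Q_i\subset\mathcal P$, then $p^i$ is conditionally uniform on $Q_i$. By (3), $\bar g^i$ is then the expectation over $v$ of the average of $\nabla_p\bar{\mathcal C}(\cdot,\vartheta^i,v)$ on $Q_i$.

For a Lipschitz function, the average of a partial derivative on $Q_i$ equals the difference of the function's averages on two opposite faces, divided by $2\sigma\alpha_{i-1}$. This expression involves only function values and commutes with $\mathbb E_v$. Therefore
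$$\Big\|\bar g^i-\frac1{|Q_i|}\int_{Q_i}\nabla F_\star\Big\|\le\frac{\sqrt{n_p}\,L\,\|\vartheta^i-\theta\|}{\sigma\alpha_{i-1}}.\tag{10}$$

Let $\Delta_k=\sum_{i\in I_k}\alpha_i$, so that $\Delta_k\ge ck^{0.2}$ and $\sum_{i\in I_k}\alpha_i^2\le C\Delta_k$. Let $\eta^i$ be either $g^i-\bar g^i$ or $\xi^i$. For every $\varepsilon>0$, (P1) gives
$$\mathbb P\Big[\Big\|\sum_{i\in I_k}\alpha_i\eta^i\Big\|\ge\varepsilon\Delta_k\Big]\le2n_p\exp(-c\varepsilon^2\Delta_k).$$
The right side is summable in $k$, so both sums are $o(\Delta_k)$ almost surely.

Now consider a run that has these almost sure properties, stalls at $\bar p$, and satisfies (9). Separating $0$ from $\partial F_\star(\bar p)$ gives a unit vector $h$ and $c_0>0$ such that $\langle h,\nabla F_\star\rangle\ge c_0$ almost everywhere near $\bar p$. The cubes $Q_i$ shrink to $\bar p\in\operatorname{int}\mathcal P$, so the projection in (4) is eventually inactive. Along the subsequence given by (9), inequality (10) yields
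$$\langle h,\,p^k-p^{1+\max I_k}\rangle=\sum_{i\in I_k}\alpha_i\langle h,J_p^i+\xi^i\rangle\ge(c_0-o(1))\Delta_k\to\infty.$$
This contradicts the boundedness of $\mathcal P$. ∎

The test in [15] does not apply directly to $M^k$, because its increments depend on the controller. We use instead the Lyapunov function method that goes back to Lamperti [19].

**Lemma 5.** Let $(M^k,\mathcal F_k)$ be a martingale in $\mathbb R^d$ with deterministic $M^0$ and bounded increments. Let $\Sigma^k=\operatorname{Cov}(M^{k+1}-M^k\mid\mathcal F_k)$, and let $a\ge0$ satisfy $a(d-2)<1$. Almost surely on the event that $\Sigma^k$ has a positive definite limit,
$$\liminf_{k\to\infty}\|M^k\|(\log k)^a/\sqrt k=0.$$

*Proof.* Choose $s>\max(d-2,0)$ with $as<1$. Then choose $\eta\in(0,1)$ such that
$$D:=(s+2)(1-\eta)-d(1+\eta)>0.$$
The event in the statement is covered by the countably many events
$$(1-\eta)I\preceq H\Sigma^kH^\top\preceq(1+\eta)I\quad\text{for all }k\ge k_0,$$
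where $H$ is an invertible rational matrix and $k_0\in\mathbb N$.

Fix $H$ and $k_0$. Let $Y^k=HM^k$ up to the first $k\ge k_0$ at which these inequalities fail. After that time, continue $Y^k$ with independent increments uniform on $\{-1,1\}^d$, enlarging the filtration accordingly. Then $Y^k$ is a martingale with increments bounded by some $B$, and its conditional covariances lie between $(1-\eta)I$ and $(1+\eta)I$ for all $k\ge k_0$. It suffices to prove that the conclusion holds almost surely for $Y^k$.

The Hessian of $V(y)=\|y\|^{-s}$ is $s\|y\|^{-s-2}\big((s+2)yy^\top/\|y\|^2-I\big)$. For $k\ge k_0$ and $\|Y^k\|$ above a sufficiently large constant, Taylor's formula gives
$$\mathbb E[V(Y^{k+1})-V(Y^k)\mid\mathcal F_k]\ge\tfrac12sD\|Y^k\|^{-s-2}-C\|Y^k\|^{-s-3}\ge0.$$

Let $\tau_j$ be the first $k$ with $\|Y^k\|\ge2^j$. It is almost surely finite, because the increments are bounded and $\|Y^k\|^2-d(1-\eta)k$ is a submartingale for $k\ge k_0$. Also $\tau_j\ge k_0$ for all large $j$.

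Set $\varrho_j=2^jj^{-1/s}$, and let $\mathcal E_j\in\mathcal F_{\tau_{j+1}}$ be the event that $\|Y^k\|\le\varrho_j$ for some $k\in[\tau_j,\tau_{j+1}]$. For large $j$, stop the process when it first leaves $\{\varrho_j<\|y\|<2^{j+1}\}$ after $\tau_j$. The stopped $V(Y^k)$ is a bounded submartingale, so
$$(2^j+B)^{-s}\le\mathbb P[\mathcal E_j\mid\mathcal F_{\tau_j}]\,(\varrho_j-B)^{-s}+2^{-(j+1)s}.$$
Hence $\mathbb P[\mathcal E_j\mid\mathcal F_{\tau_j}]\ge c/j$ for large $j$. By (P2), infinitely many $\mathcal E_j$ occur.

Finally, let $\varepsilon=1/s-a>0$ and $t_j=4^jj^{-\varepsilon}$. By (P1), $\mathbb P[\tau_j\le t_j]\le2d\exp(-cj^\varepsilon)$ for large $j$, so almost surely $\tau_j>t_j$ eventually. The function $(\log t)^a/\sqrt t$ is eventually decreasing. At a time $k$ that realizes $\mathcal E_j$ with $j$ large, we thus have
$$\|Y^k\|\frac{(\log k)^a}{\sqrt k}\le\varrho_j\frac{(\log t_j)^a}{\sqrt{t_j}}\le Cj^{-\varepsilon/2}\to0.\qquad∎$$

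*Proof of Theorem 3.* In both cases $\alpha_k\ge k^{-0.55}$ for large $k$. By Lemma 4, it suffices to verify (9) for almost every run on which $p^k$ converges.

(a) Within an iteration, $w_t$ is centered and independent of $\psi_0,\dots,\psi_t$ and of the earlier disturbances. The conditional covariance of the increment in (2) is therefore $\Sigma^k=\Sigma(p^k,\theta^k)$, where
$$\Sigma(p,\vartheta)=\mathbb E_v\Big[\sum_t\psi_tW\psi_t^\top\Big].$$
This function is continuous by dominated convergence, and $\Sigma^k\succeq\gamma I$ by Assumption 3. If $p^k$ converges, then by (8) $\Sigma^k$ has a positive definite limit, so Lemma 5 applies.

By (P1) and the Borel–Cantelli lemma, almost surely $\max_{i\in I_k}\|M^i-M^k\|\le k^{0.4}$ for all large $k$. Together with (8) and the stepsize condition, this gives
$$\max_{i\in I_k}\frac{\|\theta^i-\theta\|}{\alpha_{i-1}}\le C\big(\|M^k\|+k^{0.4}\big)\frac{(\log k)^a}{\sqrt k}.$$
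Lemma 5 now yields (9).

(b) The regressors are bounded, so $\beta_k^2=O(\log k)$ and $\operatorname{diam}\Theta^k=O(\mu_k)$. Either $\vartheta^k\in\Theta^k$, or $\vartheta^k=\Pi_{\mathcal M}\theta^k$ with $\theta\in\mathcal M$. In both cases, (8) gives
$$\|\vartheta^k-\theta\|\le\|\theta^k-\theta\|+\operatorname{diam}\Theta^k=O(\mu_k)=o(\alpha_{k-1}),$$
which implies (9). ∎
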